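\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\parder}[2]{\frac{\partial {#1}}{\partial {#2}}}

\begin{document}

\begin{center}
\textbf{\Large An Elementary Convergence Proof for the Patchy Solution\\
of a Francis--Byrnes--Isidori Equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Aguilar and Krener studied the Francis--Byrnes--Isidori (FBI) equations of a real analytic SISO control-affine plant with hyperbolic zero dynamics, driven by an analytic, neutrally stable planar exosystem with non-zero eigenvalues. They showed that near the origin the equations have a unique solution, that it is analytic, and that their patchy approximations converge to it uniformly. We give a short proof that uses no center manifold theory. The solution comes from two applications of the finite-dimensional implicit function theorem, in the first of which time is replaced by a $2\times2$ matrix. Convergence then follows from uniform continuity, and it requires only that the higher-order coefficients of the patches be bounded.
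\end{abstract}

\section{Introduction}\label{sec:intro}
We are concerned with output regulation for the system
\begin{equation}\label{eqn:sys}
\begin{aligned}
\dot x &= f(x)+g(x)u\\
\dot w &= s(w)\\
y &= h(x)+p(w)
\end{aligned}
\end{equation}
with state $x\in\real^n$, scalar input $u$, scalar output $y$, and exogenous variable $w\in\real^2$. All the data are real analytic near the origin, and $f,s,h,p$ vanish at the origin. The goal is a feedback that stabilizes the plant and drives $y$ to zero. Under suitable stabilizability and recurrence hypotheses, Isidori and Byrnes \cite{IB}, extending the linear theory of Francis \cite{Francis}, showed that such a feedback exists precisely when the \textit{FBI equations}
\begin{equation}\label{eqn:fbi}
\begin{aligned}
\parder{\pi}{w}(w)s(w) &= f(\pi(w))+g(\pi(w))\kappa(w)\\
0 &= h(\pi(w))+p(w)
\end{aligned}
\end{equation}
have a local solution with $\pi(0)=0$ and $\kappa(0)=0$.

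Aguilar and Krener \cite{AK} adapted the patchy method of Navasca and Krener \cite{NK} to \eqref{eqn:fbi}, for plants with hyperbolic zero dynamics and exosystems as in Remark~\ref{rem:standing} below. They cut a neighborhood of $w=0$ into annuli along orbits of the exosystem, and on each annulus they replace the solution by a Taylor polynomial in the radial variable. Their main theorem \cite[Theorem 3.1]{AK} is that these approximations converge uniformly as the annuli are refined. The argument has two parts. First, the solution is shown to exist and to be unique and analytic \cite[Theorem 2.2]{AK}, by an appeal to Aulbach's theorem on analytic center manifolds \cite{Aulbach}. Second, the error is estimated with Gronwall's lemma and Taylor's remainder formula, after shrinking the domain if necessary.

In this paper we simplify both parts. The first carries most of the difficulty, and there we replace Aulbach's theorem by a direct argument. The period $T(w)$ of the exosystem solves the equation $\Phi_t(w)=w$, where $\Phi$ is the flow. This equation degenerates at $w=0$, but the implicit function theorem applies once we factor out $w$ and allow $t$ to be a matrix. It follows that $T$ is analytic. A second use of the implicit function theorem gives the $T(w)$-periodic response of the zero dynamics, which is the desired solution. For the second part, we observe that no remainder estimate is needed, because each patch is exact on its inner boundary and the patches become uniformly thin. This proof does not shrink the domain, and it tolerates errors in all coefficients of positive order.

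Several ingredients are classical. Lemma~\ref{lem:closed} is Poincar\'e's center--focus alternative, and finding periodic solutions as fixed points of a period map is his continuation method \cite[Chapter 14]{CL}. The link between periodic solutions and uniqueness of center manifolds is discussed by Sijbrand \cite{Sijbrand}. The analyticity of $T$ is also known: it follows from the convergence of the Poincar\'e normal form of a center (see, for instance, \cite{Nascimento}), and the regularity of $T$ is studied in \cite{Villarini,Maksymenko}. The factorization that we use instead is the simplest case of the matrix Weierstrass preparation theorem \cite{Dencker}, and we prove it by the telescoping identity behind the generalized B\'ezout theorem \cite[Chapter IV]{Gantmacher}. None of these results is assumed here, and our contribution is the short route through them. Aulbach's theorem also allows the center variables to be driven by the hyperbolic ones. That case does not arise for \eqref{eqn:sys}, and we do not treat it.

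We take four textbook facts for granted: the analytic implicit function theorem in finite dimensions, the analyticity in time and initial state of the flow of an analytic vector field, the principle of linearized stability, and the normal form \eqref{eqn:normal} of a plant with a relative degree.

Section~\ref{sec:analytic} constructs the solution and Section~\ref{sec:patchy} proves convergence. Section~\ref{sec:example} gives an example in which the tolerance to inexact coefficients matters.

\begin{remark}\label{rem:standing}
Throughout, both eigenvalues of $\parder{s}{w}(0)$ are non-zero, and the equilibrium $w=0$ is Lyapunov stable and \textit{non-attractive}, meaning that it has no neighborhood all of whose points tend to $0$ as $t\to\infty$. The \textit{neutral stability} assumed in \cite{AK} is Lyapunov stability together with Poisson stability (recurrence) of all nearby points. It implies non-attractivity, since a non-zero recurrent point cannot tend to $0$.
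\end{remark}

%=====================================================
\section{Analytic periods and analytic solutions to the FBI equations}\label{sec:analytic}
We start from the reduction in \cite{IB}. If $\{f,g,h\}$ has relative degree $1\leq d<n$ at $x=0$, there are analytic coordinates $(z,\xi)$ centered at the origin \cite[Chapter 4]{Isidori} in which $h=\xi_1$ and the plant reads
\begin{equation}\label{eqn:normal}
\dot z=f_0(z,\xi),\qquad \dot\xi_i=\xi_{i+1}\quad(i<d),\qquad \dot\xi_d=b(z,\xi)+a(z,\xi)u,
\end{equation}
with $a(0,0)\neq0$. The zero dynamics are \textit{hyperbolic} if $\parder{f_0}{z}(0,0)$ has no eigenvalue on the imaginary axis.

Write $\pi=(\phi,\varphi)$ in these coordinates, and let $L_s$ denote differentiation along $s$. The output equation and the $\xi$-components of \eqref{eqn:fbi} say exactly that
\[
\varphi_i=-L_s^{i-1}p\quad(1\leq i\leq d),\qquad \kappa=-\frac{L_s^dp+b(\phi,\varphi)}{a(\phi,\varphi)}.
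\]
Thus $\varphi$ is a prescribed analytic map, and $\kappa$ is determined by $\phi$ and is analytic when $\phi$ is. With $F(z,w)=f_0(z,\varphi(w))$, what remains of \eqref{eqn:fbi} is
\begin{equation}\label{eqn:reduced}
\parder{\phi}{w}(w)s(w)=F(\phi(w),w),\qquad \phi(0)=0.
\end{equation}
This equation expresses the local invariance of the graph $z=\phi(w)$ under
\begin{equation}\label{eqn:cascade}
\dot z=F(z,w),\qquad \dot w=s(w).
\end{equation}

We next normalize the exosystem. An eigenvalue of $\parder{s}{w}(0)$ with positive real part would make the origin unstable, and two with negative real part would make it attractive. Being non-zero, the eigenvalues are therefore $\pm i\omega$ with $\omega>0$. Dividing $s$ and $F$ by $\omega$ affects neither \eqref{eqn:reduced} nor hyperbolicity. After a linear change of $w$ we may thus assume that
\[
\parder{s}{w}(0)=J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
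\]
In polar coordinates $w=(r\cos\theta,r\sin\theta)$ we then have $\dot r=O(r^2)$ and $\dot\theta=1+O(r)$, with right-hand sides analytic across $r=0$. Small orbits therefore obey an analytic equation
\begin{equation}\label{eqn:radial}
\frac{dr}{d\theta}=v(\theta,r),\qquad v(\theta,0)=0,
\end{equation}
which is $2\pi$-periodic in $\theta$. Let $\rho(\theta,\eta)$ denote its solution with $\rho(0,\eta)=\eta$.

\begin{lemma}\label{lem:closed}
Every sufficiently small $w\neq0$ lies on a closed orbit of the exosystem, and its least period $T(w)$ tends to $2\pi$ as $w\to0$.
\end{lemma}
\noindent\textbf{Proof.} By stability, an orbit that starts near $0$ stays near $0$. Along it $\dot\theta$ is close to $1$, so it keeps crossing the ray $\theta=0$. The return map $P(\eta)=\rho(2\pi,\eta)$ is analytic and fixes $0$. If $P$ is not the identity, then $P(\eta)-\eta$ has no zero in some interval $(0,\delta]$. If it is positive there, the iterates of every point of $(0,\delta]$ leave the interval, contradicting stability. If it is negative, they decrease to $0$, so by stability all small orbits tend to $0$, contradicting non-attractivity. Hence small orbits close up after one turn. Finally, $\dot\theta\to1$ uniformly along the orbit of $w$ as $w\to0$.\hfill$\blacksquare$

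\medskip
The next lemma is the key step.

\begin{lemma}\label{lem:period}
The function $T$, extended by $T(0)=2\pi$, is real analytic near $w=0$.
\end{lemma}
\noindent\textbf{Proof.} The flow $\Phi_t(w)$ of the exosystem is analytic near $(t,w)=(2\pi,0)$ and vanishes for $w=0$. Every monomial in the power series of $\Phi_{2\pi+\tau}(w)-w$ therefore contains $w_1$ or $w_2$, and we can write
\begin{equation}\label{eqn:M}
\Phi_{2\pi+\tau}(w)-w=M(\tau,w)\,w,\qquad M(\tau,w)=\sum_{m\geq0}M_m(w)\tau^m,
\end{equation}
where $M$ is an analytic $2\times2$ matrix. Comparing the terms linear in $w$ gives $M(\tau,0)=e^{\tau J}-I$, so $M_0(0)=0$ and $M_1(0)=J$. For some constant $K$ we have $\|M_m(w)\|\leq K^{m+1}$ for all $m$ and all small complex $w$. Hence the series below converge uniformly on complex neighborhoods of the origin, and their sums are analytic.

Now replace $\tau$ by a $2\times2$ matrix $X$. The map $(X,w)\mapsto\sum_m M_m(w)X^m$ vanishes at $(0,0)$, where its derivative in $X$ is the invertible map $X\mapsto JX$. By the implicit function theorem, there is an analytic matrix $A(w)$ with $A(0)=0$ and $\sum_m M_m(w)A(w)^m=0$. Subtracting this identity from $M$ gives
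\[
M=\sum_{m\geq1}M_m\,(\tau^mI-A^m)=U\,(\tau I-A),\qquad\text{where}\quad
U=\sum_{m\geq1}M_m\sum_{l=0}^{m-1}\tau^lA^{m-1-l}.
\]
Since $U(0,0)=J$, the matrix $U(\tau,w)$ is invertible for small $(\tau,w)$.

Take $\tau=\tau(w):=T(w)-2\pi$, which tends to $0$ with $w$ by Lemma~\ref{lem:closed}. Then $\Phi_{2\pi+\tau}(w)=w$, and cancelling $U$ in \eqref{eqn:M} yields
\begin{equation}\label{eqn:eigen}
A(w)w=\tau(w)w.
\end{equation}
The first component of $A(w)w$ is analytic, and by \eqref{eqn:eigen} it vanishes when $w_1=0$. It therefore equals $w_1\alpha(w)$ with $\alpha$ analytic, and $\tau=\alpha$ wherever $w_1\neq0$. Thus $A(w)w=\alpha(w)w$ for $w_1\neq0$, and by continuity for all small $w$. Comparing with \eqref{eqn:eigen} gives $\tau(w)=\alpha(w)$ for $w\neq0$, and letting $w\to0$ gives the same at $w=0$.\hfill$\blacksquare$

\medskip
We can now prove the existence theorem \cite[Theorem 2.2]{AK}.

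\begin{theorem}[Aguilar--Krener]\label{thm:exist}
Let the exosystem be as in Remark~\ref{rem:standing}. Let $F$ be real analytic with $F(0,0)=0$, and suppose that $B=\parder{F}{z}(0,0)$ has no eigenvalue on the imaginary axis. Then \eqref{eqn:reduced} has a real analytic solution near $w=0$, and every $C^1$ solution agrees with it near $w=0$.

Consequently, if \eqref{eqn:sys} has relative degree $1\leq d<n$ at $x=0$ and hyperbolic zero dynamics, then the FBI equations have a locally unique solution $(\pi,\kappa)$ vanishing at the origin, and it is real analytic.
\end{theorem}
\noindent\textbf{Proof.} Let $\zeta_t(z,w)$ be the $z$-component of the flow of \eqref{eqn:cascade}, and put
\[
G(z,w)=\zeta_{T(w)}(z,w)-z.
\]
By Lemma~\ref{lem:period}, $G$ is analytic near the origin. Moreover $G(0,0)=0$, and $\parder{G}{z}(0,0)=e^{2\pi B}-I$ is invertible. Hence, in a neighborhood of the origin, the zero set of $G$ is the graph of an analytic map $\phi$ with $\phi(0)=0$.

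The equation $G(z,w)=0$ says that the trajectory of \eqref{eqn:cascade} through $(z,w)$ is $T(w)$-periodic. Since $T$ is constant along orbits of the exosystem, this property passes from one point of a trajectory to all the others. The graph of $\phi$ is therefore locally invariant, that is, $\zeta_t(\phi(w),w)=\phi(\Phi_t(w))$ for small $t$. Differentiating at $t=0$ gives \eqref{eqn:reduced}.

If $\hat\phi$ is any $C^1$ solution of \eqref{eqn:reduced} and $w$ is small, then $t\mapsto(\hat\phi(\Phi_t(w)),\Phi_t(w))$ is a $T(w)$-periodic trajectory of \eqref{eqn:cascade} close to the origin. Thus $G(\hat\phi(w),w)=0$, and so $\hat\phi(w)=\phi(w)$. The last assertion follows from the reduction of \eqref{eqn:fbi} to \eqref{eqn:reduced}.\hfill$\blacksquare$

%=====================================================
\section{Approximation of the center manifold}\label{sec:patchy}
We first recall the approximations of \cite{AK}. Let $\psi(\theta,r)=\phi(r\cos\theta,r\sin\theta)$, where $\phi$ is the solution in Theorem~\ref{thm:exist}, and let
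\[
\Omega=\{(\theta,r):0\leq\theta\leq2\pi,\ 0\leq r\leq\epsilon\}
\]
be any cylinder on which $\psi$ and the right-hand side of \eqref{eqn:radial} are defined and analytic. Let $0<\tilde\epsilon<\epsilon$ be any number such that $\rho(\theta,\eta)<\epsilon$ for $0\leq\theta\leq2\pi$ and $0\leq\eta\leq\tilde\epsilon$. Such numbers exist by stability. For $k\geq1$ define
\[
r_j(\theta)=\rho\left(\theta,\tfrac{j+1}{k+1}\tilde\epsilon\right),\qquad j=-1,0,\ldots,k.
\]
Solutions of \eqref{eqn:radial} do not cross, so $0=r_{-1}<r_0<\cdots<r_k$. These curves divide the region
\[
\tilde\Omega=\{(\theta,r):0\leq\theta\leq2\pi,\ 0\leq r\leq\rho(\theta,\tilde\epsilon)\}\subset\Omega,
\]
which does not depend on $k$, into the patches $r_{j-1}(\theta)\leq r<r_j(\theta)$, $0\leq j\leq k$. The outer curve $r_k$ is included in the last patch. Fix an order $N\geq1$. On the $j$th patch, the \textit{patchy approximation} is
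\begin{equation}\label{eqn:patchy}
\tilde\psi_k(\theta,r)=\psi(\theta,r_{j-1}(\theta))+\sum_{i=1}^Nc_{ij}(\theta)\frac{(r-r_{j-1}(\theta))^i}{i!},
\end{equation}
where
\begin{equation}\label{eqn:coeffs}
c_{ij}(\theta)=\parder{^i\psi}{r^i}(\theta,r_{j-1}(\theta)).
\end{equation}
The first assertion of the next theorem is \cite[Theorem 3.1]{AK}.

\begin{theorem}\label{thm:conv}
With $\psi$, $\Omega$ and $\tilde\epsilon$ as above, $\tilde\psi_k\to\psi$ uniformly on $\tilde\Omega$ as $k\to\infty$. The same holds if the coefficients \eqref{eqn:coeffs} are replaced by any functions with $\|c_{ij}(\theta)\|\leq C$, where $C$ is independent of $i,j,k$ and $\theta$.
\end{theorem}
\noindent\textbf{Proof.} The coefficients \eqref{eqn:coeffs} obey such a bound because $\Omega$ is compact, so it suffices to prove the second assertion. Since $\rho$ is uniformly continuous on $[0,2\pi]\times[0,\tilde\epsilon]$, the largest patch width $\delta_k=\max_{j,\theta}\,(r_j(\theta)-r_{j-1}(\theta))$ tends to $0$. If $\mu$ is the modulus of continuity of $\psi$ on $\Omega$, then \eqref{eqn:patchy} gives
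\[
\sup_{\tilde\Omega}\|\psi-\tilde\psi_k\|\leq\mu(\delta_k)+C\,(e^{\delta_k}-1),
\]
and the right-hand side tends to $0$.\hfill$\blacksquare$

\medskip
The two remarks that follow are not needed for the theorems.

\begin{remark}
Since $\rho$ and $\psi$ are $C^1$ on compact rectangles, $\delta_k$ and the bound above are $O(1/k)$. For the exact coefficients \eqref{eqn:coeffs}, Taylor's formula improves the error to $O(\delta_k^{N+1})=O(k^{-N-1})$. This is the estimate through which convergence is proved in \cite{AK}.
\end{remark}

\begin{remark}\label{rem:bvp}
In practice the coefficients are found from periodic boundary value problems. Let $\bar F(\theta,r,z)$ denote $F/\dot\theta$ in polar coordinates, so that \eqref{eqn:reduced} becomes $\psi_\theta+v\psi_r=\bar F(\theta,r,\psi)$. Along an orbit $\rho=\rho(\theta,\eta)$, the map $\Psi(\theta,\sigma)=\psi(\theta,\rho+\sigma)$ satisfies
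\begin{equation}\label{eqn:Psi}
\parder{\Psi}{\theta}=\bar F(\theta,\rho+\sigma,\Psi)-\bigl[v(\theta,\rho+\sigma)-v(\theta,\rho)\bigr]\parder{\Psi}{\sigma}.
\end{equation}
The equations for the coefficients are obtained by differentiating in $\sigma$ at $\sigma=0$. Equation (19) of \cite{AK} omits the last term of \eqref{eqn:Psi}. That term is zero when the orbits are circles about the origin, but in general the shortened equations do not yield \eqref{eqn:coeffs}; see Example~\ref{exm:duffing}.

For small $\tilde\epsilon$, Theorem~\ref{thm:conv} shows that the resulting approximations converge nonetheless. The omitted term vanishes at $\sigma=0$, so the equation of order zero is unchanged. By the proof of Theorem~\ref{thm:exist}, its only small $2\pi$-periodic solution is $\psi(\theta,\rho)$. The shortened equation of order $i\geq1$ has the form
\[
\frac{dc_i}{d\theta}=D(\theta,\eta)c_i+F_i(\theta,\eta,c_1,\ldots,c_{i-1}),\qquad
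D(\theta,\eta)=\parder{\bar F}{z}(\theta,\rho,\psi(\theta,\rho)),
\]
with $D$ and $F_i$ continuous. Since $D(\theta,0)=B$, the monodromy matrix of $D(\cdot,\eta)$ does not have $1$ as an eigenvalue for $0\leq\eta\leq\tilde\epsilon$, provided $\tilde\epsilon$ is small. By variation of constants and induction on $i$, each equation then has a unique $2\pi$-periodic solution, which is continuous in $(\theta,\eta)$ and hence bounded on $[0,2\pi]\times[0,\tilde\epsilon]$. The innermost patch uses the exact coefficients, so the second assertion of Theorem~\ref{thm:conv} applies.
\end{remark}

%=====================================================
\section{Example}\label{sec:example}
The following system has an explicit solution, which makes Remark~\ref{rem:bvp} easy to check.

\begin{example}\label{exm:duffing}
Let $H(w)=\tfrac12(w_1^2+w_2^2)+\tfrac14w_1^4$, and take for \eqref{eqn:cascade} the system
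\[
\dot z=-z+H(w),\qquad \dot w_1=-w_2,\qquad \dot w_2=w_1+w_1^3.
\]
The exosystem is a Duffing oscillator with conserved energy $H$. Hence $\phi=H$, and
\[
\psi(\theta,r)=\tfrac12r^2+\tfrac14r^4\cos^4\theta,\qquad
v(\theta,r)=\frac{r^3\cos^3\theta\sin\theta}{1+r^2\cos^4\theta}.
\]
By \eqref{eqn:Psi}, the exact first-order coefficient $c_1=\psi_r(\theta,\rho)$ satisfies
\[
\frac{dc_1}{d\theta}=Dc_1+\parder{\bar F}{r}-\parder{v}{r}\,c_1.
\]
Both $\parder{v}{r}$ and $\psi_r$ are positive for $r>0$ and $0<\theta<\pi/2$. So along every non-zero orbit the exact coefficient fails to solve the shortened equation, which lacks the last term. Patches built from that equation are not Taylor polynomials of $\psi$, and the Taylor remainder estimate does not apply to them. By Remark~\ref{rem:bvp} they still converge uniformly to $\psi$ when $\tilde\epsilon$ is small.\hfill$\square$
\end{example}

%=====================================================
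\section{Conclusion}
For analytic SISO control-affine plants with hyperbolic zero dynamics, and analytic, neutrally stable planar exosystems with non-zero eigenvalues, the existence and convergence theorems of \cite{AK} can be proved without center manifold theory. A matrix substitution shows that the period of the exosystem is analytic, the fixed points of the period map solve the FBI equations, and uniform continuity gives convergence of the patchy approximations. The higher-order coefficients affect the rate of convergence, but for convergence itself they need only be bounded.

\end{document}
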